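# Absolutely Minimizing Controls for Minimax Problems with Additive Final Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite horizon control-affine problems whose cost is the peak of a running cost plus a final cost, under the usual convexity assumptions on the control. A control is *absolutely minimizing* if, on every subinterval, it has the least peak among the controls joining the same two states. We show that an optimal control with this property need not exist. For time-varying linear systems and running costs independent of the control, one exists for all data if and only if the control set has a geometric property, (P), which holds for polytopes and balls and fails for a truncated circular cone. If the running cost may depend on the control, every control set with more than one point gives a smooth linear counterexample, although existence holds for linear systems whose control constraint is inactive. For nonlinear systems, existence holds in state dimension one. It can fail in dimension two with smooth data, and in dimension three with polynomial data.

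**Key words:** *minimax problem, principle of optimality, absolute minimizer, linear control system, open mapping theorem*

**AMS Classification:** 49J35, 49J15, 49L20, 52A20

# 1 Introduction

Many controlled processes are judged by their worst instant: the largest load on a structure, the largest demand for power, or the closest approach to an obstacle. Barron and Ishii [6] found the Bellman equation for such criteria, which are now a basic tool of reachability analysis (see, for example, [10]). Aragone, Di Marco and González [2] added a final cost to the peak. They observed that dynamic programming in the original variables then breaks down, and they recovered it with an auxiliary variable which records the running maximum.

This determines the optimal cost, but it leaves a question about the optimal controls. Once a high value has been recorded, the criterion is indifferent to all lower values, so an optimal control may behave very badly on most of the horizon. One would like to choose a control that obeys the principle of optimality, in the sense that each of its pieces solves the minimax problem between its own end states. This is Aronsson's notion of *absolute minimizer* [3]. Along such a control, the auxiliary variable of [2] is always the least peak with which the current state can be reached.

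For the calculus of variations in one independent variable, where velocities are unrestricted, absolute minimizers exist under convexity and coercivity assumptions (see [1, 3, 7, 9]). The usual proofs approximate the problem and then glue a competitor to the approximate solutions. A control system may forbid this gluing. Aronsson and Barron [4] derived Euler equations for problems with constraints, but we know of no general existence theorem for control systems, and of no counterexample under the standard hypotheses.

Here we show that the principle of optimality can fail for *every* optimal control, even when the system is linear and the data are smooth. In that case no selection procedure, $L^p$ approximation included, can restore it. For time-varying linear systems we identify exactly the control sets for which this can happen (Theorems 4.1 and 4.2). When the running cost does not depend on the control, the answer is given by Balashov's property (P) of convex sets [5]. For nonlinear control-affine systems we show that existence is guaranteed in state dimension one and can fail in dimension two (Theorems 5.1 and 5.2).

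In §2 we state the problem. In §3 we introduce an auxiliary two-point problem and prove an existence criterion. Linear systems are treated in §4 and nonlinear systems in §5.

# 2 The optimization problem

## 2.1 Presentation of the problem

A control is a measurable function $\alpha:[0,T]\to A$. Its trajectory solves

$$y'(s)=g(s,y(s),\alpha(s)),\qquad y(0)=x_0\in\mathbb R^m. \tag{1}$$

The control is *optimal* if it minimizes

$$J(\alpha)=\operatorname*{ess\,sup}_{s\in[0,T]}f(s,y(s),\alpha(s))+\Psi(y(T)). \tag{2}$$

The letters $I$ and $K$ denote compact subintervals of $[0,T]$ of positive length. The *peak on $I$* is the essential supremum of $f(s,y(s),\alpha(s))$ over $I$.

**Definition 2.1** *A control $\alpha$ with trajectory $y$ is absolutely minimizing if, for every $I=[s_0,s_1]$, no control steering $y(s_0)$ to $y(s_1)$ on $I$ has a smaller peak on $I$ than $\alpha$.*

## 2.2 General assumptions

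- $(H_1)$ $g(s,x,a)=g_0(s,x)+G(s,x)a$ is continuous, and locally Lipschitz in $x$ uniformly in $s$. The solutions of (1) are defined on $[0,T]$ and uniformly bounded.
- $(H_2)$ $f$ is continuous, and the sets $\{a\in A:f(s,x,a)\le r\}$ are convex.
- $(H_3)$ $\Psi$ is continuous.
- $(H_4)$ $A\subset\mathbb R^k$ is nonempty, compact and convex.

The system is *linear* if $g=M(s)x+B(s)a+b(s)$, with $M,B,b$ continuous. No controllability is assumed. In all our examples, a cutoff outside a large ball makes the data bounded and Lipschitz, as required in [2].

# 3 Auxiliary problem

## 3.1 The two-point problem

Let $\mathcal Y$ be the set of solutions of (1), with the uniform topology. By measurable selection, each trajectory $y$ has a control $\alpha_y$ which, for a.e. $s$, minimizes $f(s,y(s),a)$ subject to $g(s,y(s),a)=y'(s)$. Let $F(y,I)$ be the peak of $\alpha_y$ on $I$, and put

$$c(y,I)=\inf\{F(z,I):\ z\text{ is a trajectory on }I,\ z=y\text{ at both ends of }I\}.$$

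We say that such a $z$ *improves $y$ on $I$* if $F(z,I)<F(y,I)$. The interval $I$ is then *defective* for $y$. Extending $z$ by $y$ outside $I$ gives an element of $\mathcal Y$, called a *replacement* of $y$ on $I$. A subset of $\mathcal Y$ is *invariant* if it contains all replacements of its elements.

## 3.2 Properties of the peak

- *A replacement $z$ of $y$ on $I$ satisfies, for every $K$,*
$$F(z,K)\le\max\{F(y,K),F(z,I)\}. \tag{3}$$

- *$\mathcal Y$ is compact and $F(\cdot,I)$ is lower semicontinuous.*

  Given $y_n\in\mathcal Y$, take a subsequence along which $\alpha_{y_n}$ converges weakly to a control $\alpha$. By $(H_1)$, $y_n$ converges to the trajectory $y$ of $\alpha$. Suppose $F(y_n,I)\le r$ and let $\varepsilon>0$. For large $n$, $\alpha_{y_n}$ belongs to the set of controls $\beta$ with $f(s,y(s),\beta(s))\le r+\varepsilon$ a.e. on $I$. This set is convex and closed in $L^2$, so it contains $\alpha$.

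- *The set $\mathcal Y^*$ of optimal trajectories is nonempty, compact and invariant.*

  It is the set of minimizers of $F(y,[0,T])+\Psi(y(T))$, and a replacement increases neither term.

- *If $y\in\mathcal Y^*$ has no defective interval, then $\alpha_y$ is an absolutely minimizing optimal control.*

## 3.3 An existence criterion

A defective interval $I$ of $y$ is *stable* if there is $r<F(y,I)$ such that $c(z,I)<r$ for all $z\in\mathcal Y$ near $y$. The next proof adapts the covering argument of Bergstrom and Walker [8, 13].

**Lemma 3.1** *Every nonempty compact invariant set $Z\subset\mathcal Y$ contains a trajectory with no stable defective interval.*

**Proof.** Otherwise, by lower semicontinuity and compactness, $Z$ is covered by open sets $N_1,\dots,N_n$, with intervals $I_i$ and levels $r_1\le\dots\le r_n$, such that

$$c(z,I_i)<r_i<F(z,I_i)\qquad\text{for } z\in N_i.$$

Choose $y\in Z$ minimizing the integer

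$$S(y)=\sum_{i:\,F(y,I_i)>r_i}2^i.$$

Let $y\in N_i$, and take a replacement $z$ on $I_i$ with $F(z,I_i)<r_i$. The term $2^i$ disappears from the sum and, by (3), no term of higher index appears. Hence $S(z)<S(y)$, a contradiction. □

An approximate principle of optimality always holds.

**Proposition 3.1** *For every $\varepsilon>0$ there is $y\in\mathcal Y^*$ such that $F(y,I)\le c(y,I)+\varepsilon$ for all $I$.*

**Proof.** Take levels $r_1>\dots>r_n$, with gaps smaller than $\varepsilon$, spanning the values of $f$ along $\mathcal Y$. Enumerate the intervals $K_i$ with rational ends. Starting from $\mathcal Y^*$, go through the pairs $(j,i)$ in lexicographic order. Impose the closed condition $F(\cdot,K_i)\le r_j$ whenever it is compatible with those already imposed. By compactness, some $y$ satisfies all the imposed conditions.

If $F(y,I)>c(y,I)+\varepsilon$, there are a replacement $z$ on $I$, an index $j$ and an interval $K_i\subset I$ with $F(z,I)<r_j<F(y,K_i)$. By (3), $z$ satisfies all the conditions imposed before $(j,i)$, and it satisfies condition $(j,i)$ too. That condition was therefore imposed, which is absurd. □

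# 4 Linear systems

**Definition 4.1** *The set $A$ has property* (P) *if, whenever $a_n\to a$ in $A$, $b\in A$ and $0\le\lambda<1$,*

$$a_n+\lambda(b-a)\in A\qquad\text{for all large }n.$$

Equivalently, the distance that one can travel from a point of $A$ in a fixed direction, without leaving $A$, depends continuously on the point. This is the P-property of [5].

**Remark 4.1** Polytopes have (P), as one checks on each defining inequality. Strictly convex sets have it, because $a+\lambda(b-a)$ is an interior point when $b\ne a$ and $\lambda>0$. It is preserved by products and finite intersections. It fails for the truncated cone

$$\{(u,v,w):\sqrt{u^2+v^2}\le w\le1\}:$$

take $a_n=(\cos\frac1n,\sin\frac1n,1)$ and $b=0$.

**Theorem 4.1** *For a compact convex control set $A$, the following are equivalent.*

1. *$A$ has property* (P).
2. *Every problem* (1)–(2) *with control set $A$, a linear system of any dimension, and $f$ independent of the control has an absolutely minimizing optimal control.*

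*If* (P) *fails, there is a counterexample with $C^\infty$ data, $M=0$ and $\Psi(x)=|x|^2$.*

**Theorem 4.2** *Consider linear systems, and let $f$ depend on the control.*

(a) *If $A$ has more than one point, there is a problem with $C^\infty$ data and $f$ affine in the control in which no optimal control is absolutely minimizing.*

(b) *Suppose that some optimal control has peak at most $R$, and that $f(s,x,a)>R$ whenever $a$ is in the relative boundary of $A$. Then there is an absolutely minimizing optimal control.*

## 4.1 Existence

Fix $I=[s_0,s_1]$. By variation of constants,

$$y(s_1)=\Lambda\,y(s_0)+L\alpha+e_0,\qquad L\alpha=\int_I C(s)\alpha(s)\,ds, \tag{4}$$

where $\Lambda$ and $e_0$ are constant and $C$ is continuous. We need an open mapping theorem for $L$. For $A=[0,1]$ it goes back to Samet [12]. The first step of the proof is a lemma of Olech [11].

**Lemma 4.1** *Let $A$ have* (P). *Let $\alpha_n,\beta$ be controls with $L\alpha_n\to L\beta$, and let $\varepsilon>0$. For infinitely many $n$ there is a control $\beta_n$ with $L\beta_n=L\alpha_n$ and $\|\beta_n-\beta\|_{L^1(I)}<\varepsilon$.*

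**Proof.** The set $\mathcal R$ of all the vectors $L\alpha$ is compact and convex. Let $\Phi$ be its face having $e=L\beta$ in the relative interior. Let $E$ be the linear space parallel to $\Phi$, and $Q$ the orthogonal projection onto $E^\perp$. Then $\Phi=\mathcal R\cap(e+E)$, so $Qe$ is an extreme point of $Q\mathcal R$.

*Step 1. If $QL\gamma_n\to Qe$, then $QC\gamma_n\to QC\beta$ in $L^1$.*

For measurable sets $S_n\subset I$, put $v_n=\int_{S_n}QC(\gamma_n-\beta)$. Both $Qe+v_n$ and $QL\gamma_n-v_n$ belong to $Q\mathcal R$. A cluster point $v$ of $(v_n)$ thus satisfies $Qe\pm v\in Q\mathcal R$, so $v=0$. The claim follows by taking for $S_n$ the sets where a coordinate of the integrand is positive, or negative.

After passing to a subsequence, $QC\alpha_n\to QC\beta$ a.e. Step 1 applied to a constant sequence shows that $QC\gamma=QC\beta$ a.e. whenever $L\gamma\in\Phi$.

*Step 2. If $L\gamma\in\Phi$, there are controls $\gamma_n\to\gamma$ in $L^1$ with $QL\gamma_n=QL\alpha_n$.*

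Let $\gamma_n(s)$ be the point nearest to $\gamma(s)$ in the nonempty compact convex set

$$A_n(s)=\{a\in A:QC(s)a=QC(s)\alpha_n(s)\}.$$

This defines a measurable function with $QL\gamma_n=QL\alpha_n$. Fix $s$ outside a null set, and take any subsequence along which $\alpha_n(s)$ converges, say to $a$. Then $QC(s)a=QC(s)\gamma(s)$. By (P), for each $\lambda\in[0,1)$,

$$\alpha_n(s)+\lambda(\gamma(s)-a)\in A_n(s)$$

eventually. Along that subsequence, $\limsup|\gamma_n(s)-\gamma(s)|\le(1-\lambda)\operatorname{diam}A$. Hence $\gamma_n\to\gamma$ a.e., and so in $L^1$.

*Step 3.* Let $d=\dim E$. Choose controls $\gamma^0,\dots,\gamma^d$ such that the points $L\gamma^i\in\Phi$ span a $d$-simplex with $e$ in its relative interior. Contracting them towards $\beta$, we may assume $\|\gamma^i-\beta\|_{L^1}<\varepsilon/2$. Apply Step 2 to each of them. The vectors $L\gamma^i_n-L\alpha_n$ lie in $E$ and tend to $L\gamma^i-e$. For large $n$, some convex combination of these vectors is therefore zero. The same combination of the $\gamma_n^i$ is the required $\beta_n$. □

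**Proof of Theorem 4.1, 1 ⇒ 2.** By Lemma 3.1, it suffices to show that every defective interval is stable. Let $z$ improve $y$ on $I$, and let $F(z,I)<r<F(y,I)$. If $I$ is not stable, there are $y_n\to y$ with $c(y_n,I)\ge r$. By (4), $L\alpha_{y_n}\to L\alpha_z$. Lemma 4.1 gives, for suitable $n$, trajectories joining the ends of $y_n$ which are arbitrarily close to $z$. Since $f$ is continuous and independent of the control, one of them has peak smaller than $r$. This is a contradiction. □

**Proof of Theorem 4.2(b).** Apply Lemma 3.1 to $Z=\{y\in\mathcal Y^*:F(y,[0,T])\le R\}$. Let $z$ improve some $y\in Z$ on $I$. Then $f(s,z,\alpha_z)\le R$ a.e., so by compactness $\alpha_z$ stays at a positive distance from the relative boundary of $A$.

Let $E_A$ be the linear space parallel to $A$. The restriction of $L$ to $L^\infty(I,E_A)$ has finite-dimensional range, and hence a bounded linear right inverse $S$ on that range. If $y_n\to y$, the functions

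$$\beta_n=\alpha_z+SL(\alpha_{y_n}-\alpha_z)$$

tend to $\alpha_z$ in $L^\infty$. For large $n$ they take values in $A$ and join the ends of $y_n$. Their peaks tend to $F(z,I)$. Thus every defective interval of $y$ is stable. □

## 4.2 Nonexistence

The counterexamples are assembled from *moves*. Let $\mu\ge0$ be smooth, with integral 1 and support in the interior of a given time interval, and let $\Gamma:\mathbb R^k\to\mathbb R^m$ be affine. The dynamics $y'=\mu(s)\Gamma(a)$ add $\Gamma(\bar a)$ to the state, where $\bar a=\int\mu\alpha$ is an arbitrary point of $A$.

Fix an affine function $\ell$ with $\ell(A)=[0,1]$. The move with $\Gamma(a)=\ell(a)v$ adds $\xi v$, where the controller chooses $\xi\in[0,1]$. Infinitely many such moves, on consecutive intervals of length comparable to $n^{-2}$, have $C^\infty$ coefficients if their vectors decay exponentially.

Put $\theta=1/100$ and $w_n=(\theta^n,\theta^{2n})$ for $n\ge1$. Define

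$$O_n=\{U\in\mathbb R^2:|U_1-\theta^n|<\theta^n/10,\ |U_2-\theta^{2n}|<\theta^{2n}/10\},$$

$$W_n=\Big\{w_n+\sum_{j>n}\xi_jw_j:\ \xi_j\in[0,1]\Big\}.$$

The set $W_n$ is compact and contained in $O_n$. For $\xi_j\in[0,1]$ we have

$$\sum_{j\ge1}\xi_jw_j\in O_n\quad\Longrightarrow\quad\xi_n>4/5. \tag{5}$$

Indeed, the second coordinate gives $\sum_{j<n}\xi_j\theta^j\le1.1\,\theta^{n+1}$. The first then gives $\xi_n\ge0.9-1.1\,\theta-\theta/(1-\theta)$.

**Definition 4.2** *An exclusion block consists of the following objects:*

- *a $C^\infty$ system of moves on $[-1,0]$, vanishing near both ends, with state $(X,\tilde X,Y)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$;*
- *a $C^\infty$ running cost $f_0(s,Y,a)$, affine in $a$ and equal to $-3$ near both ends;*
- *points $\zeta_n\to0$ in the unit ball of $\mathbb R^d$, and positive numbers $\delta_n\to0$.*

*Say that $(\Delta,\tilde\Delta,D)$ is attained at level $r$ if some control, starting with $Y=0$, adds $(-\Delta,\tilde\Delta,D)$ to the state with peak at most $r$. We require, for all $n$ and $j$:*

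$(E_1)$ *$(0,0,0)$, $(\zeta_n,0,0)$ and $(0,\zeta_n,0)$ are attained at level $-3$;*

$(E_2)$ *no triple with $|\Delta-\zeta_n|\le2\delta_n$, $|\tilde\Delta-\zeta_j|\le2\delta_j$ and $|D|\le\delta_n$ is attained at level $0$.*

Thus the block can perform either of two arbitrarily small tasks, but it cannot perform both.

**Lemma 4.2** *If* (P) *fails, there is an exclusion block with $f_0\equiv-3$. If $A$ has more than one point, there is an exclusion block.*

**Proof.** Suppose that (P) fails for $a_n\to a$, $b$ and $\lambda$. Along a subsequence, the numbers $t_n=\max\{t\ge0:a_n+t(b-a)\in A\}$ converge to some $t\le\lambda$. Replace $a_n$ by $a_n+t_n(b-a)$, and translate $A$ so that the new limit is the origin. We obtain a vector $q\ne0$ such that

$$0,q\in A,\qquad a_n\to0,\qquad a_n+tq\notin A\ \text{ for }t>0.$$

Write $a=\pi(a)+\varphi(a)q$ with $\pi(a)\perp q$, and put $\zeta_n=\pi(a_n)$. We may assume $|\zeta_n|\le1$ and $|\varphi(a_n)|<1/8$. The point $a_n$ maximizes $\varphi$ on $A\cap\pi^{-1}(\zeta_n)$. By compactness, there are $\delta_n\in(0,1/8)$ tending to zero such that

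$$a\in A,\ |\pi(a)-\zeta_n|\le2\delta_n\quad\Longrightarrow\quad\varphi(a)<1/8.$$

Use two moves, with average controls $a'$ and $a''$, which give

$$\Delta=\pi(a'),\qquad\tilde\Delta=\pi(a''),\qquad D=\varphi(a')+\varphi(a'')-\tfrac12.$$

For $(E_1)$, take $a'\in\{0,a_n\}$ and $a''=(\frac12-\varphi(a'))q$, or exchange the two roles. The first two inequalities in $(E_2)$ force $D<-1/4$, so $(E_2)$ holds.

For the second assertion, take $d=2$, $\zeta_n=w_n$ and $\delta_n=\theta^{2n}/40$. The block has four successive parts.

1. A move adds any number in $[0,1]$ to $Y$.
2. A sequence of moves subtracts $\sum\xi_iw_i$ from $X$.
3. A sequence of moves adds $\sum\tilde\xi_iw_i$ to $\tilde X$.
4. A move subtracts any number in $[0,1]$ from $Y$.

Let $\gamma$ and $\tilde\gamma$ be smooth cutoffs with values in $[0,1]$, supported in parts 2 and 3 respectively, and equal to 1 during the moves of those parts. Put

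$$f_0=-3+10\,\ell(a)\big(\gamma(s)Y+\tilde\gamma(s)(1-Y)\big).$$

To attain $(0,0,0)$ or $(w_n,0,0)$ at level $-3$, keep $Y=0$ and use $\ell(a)=0$ in part 3. For $(0,w_n,0)$, raise $Y$ to 1, use $\ell(a)=0$ in part 2, and return $Y$ to 0.

In the situation of $(E_2)$, (5) shows that $\ell(\alpha)>4/5$ on a set of positive measure during the moves of part 2, and also during those of part 3. One of $Y$ and $1-Y$ is at least $1/2$, so the peak is positive. □

The remaining assertions of Theorems 4.1 and 4.2 follow from Lemma 4.2 and the next result.

**Proposition 4.1** *Every exclusion block extends to a linear problem with $C^\infty$ data, $M=0$ and $\Psi(x)=|x|^2$, in which no optimal control is absolutely minimizing. Outside the block, $f$ is independent of the control.*

**Note 4.1** *The optimal peak will be $0$. The controller can lower the running cost at time $-3$ or at time $3$, but the block prevents it from lowering both. Lowering it at $-3$ forces the state onto a track whose costs rise to $0$ as $s\uparrow3$. Entry to this track can always be postponed, with a strict gain, but it cannot be avoided.*

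**Proof.** We shift time to $[-6,6]$. The state is

$$y=(X,U,V,\tilde X,\tilde U,\tilde V,Y),\qquad U,\tilde U\in\mathbb R^2,\quad V,\tilde V\in\mathbb R,$$

and $y(-6)=0$. Coordinates are constant whenever no move on them is specified.

*Step 1. The dynamics.* On $[-1,0]$ we place the block. On $[0,1]$, a move with parameter $\lambda\in[0,1]$ adds $\lambda/2$ to $V$ and subtracts $(1-\lambda)/2$ from $\tilde V$.

For $n\ge1$, *stage $n$* is the interval $[3-\frac1n,3-\frac1{n+1}]$, divided into four equal parts. Nothing moves in the first two, and we write $V_n$ for the value of $V$ there. The last two parts contain moves with parameters $\xi_n,\eta_n\in[0,1]$:

$$(U,V)\mapsto(U,V)-\xi_n\big(w_n,\tfrac78\,2^{-n}\big),\qquad V\mapsto V-\eta_n2^{-n}. \tag{6}$$

On $[5,6]$, finitely many moves allow any vector of $[-1,1]^{d+2}$ to be added to $(\tilde X,\tilde U)$.

The left half $[-6,-1]$ is the mirror image of the right half $[1,6]$. If $\sigma$ exchanges $(X,U,V)$ with $(\tilde X,\tilde U,\tilde V)$, we put

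$$g(s,y,a)=-\sigma g(-s,\sigma y,a),\qquad f(s,y)=f(-s,\sigma y)\qquad(s\le-1).$$

In particular, $(X,U)$ is chosen during $[-6,-5]$, and the left stages increase $(\tilde U,\tilde V)$.

*Step 2. The running cost.* Let $\Omega_n=\{X:|X-\zeta_n|<\delta_n\}\times O_n$. These open sets are disjoint and accumulate only at $0$. There is $H\in C^\infty(\mathbb R^{d+2})$ such that

$$H(0)=0,\qquad H>0\ \text{ outside }\{0\}\cup\bigcup_n\Omega_n,$$

$$H>-\delta_n^2\ \text{ on }\Omega_n,\qquad H<0\ \text{ on }\{\zeta_n\}\times W_n.$$

To obtain it, take nonnegative $\chi_n\in C_c^\infty(\Omega_n)$, positive on $\{\zeta_n\}\times W_n$. Take a smooth $H_+\ge0$ whose zero set is the closed set $\{0\}\cup\bigcup\operatorname{supp}\chi_n$. Then put $H=H_+-\sum c_n\chi_n$, with $c_n>0$ small enough.

Let $\epsilon_0=1$, and choose a decreasing sequence with

$$0<\epsilon_n\le2^{-n^2},\qquad H\le-2\epsilon_n\ \text{ on }\{\zeta_n\}\times W_n. \tag{7}$$

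Fix also $h\in C^\infty(\mathbb R)$, constant outside a compact set, with

$$h(0)=-1,\quad h(1)=-2,\quad h\ge-1\text{ on }[-\tfrac14,\tfrac14],\quad h>0\text{ outside }(-\tfrac14,\tfrac14)\cup(\tfrac78,\tfrac98). \tag{8}$$

We take $f=f_0$ on $[-1,0]$ and $f=-3$ on $[0,1]$. On $[1,6]$ we take

$$f=-3\kappa(s)+\sum_n\gamma_n(s)\,\epsilon_n\big(h(2^nV)+3\big)+\omega(s)H(\tilde X,\tilde U).$$

Here $\kappa,\gamma_n,\omega$ are smooth, take values in $[0,1]$, and are chosen as follows.

- $\kappa=1$ outside $(2,4)$, and $\kappa$ vanishes to infinite order at $3$. It decreases from $\epsilon_{n-1}$ to $\epsilon_n$ in the first part of stage $n$, and is constant in the rest of that stage.
- $\gamma_n$ is supported in the second part of stage $n$ and attains the value 1.
- $\omega$ is supported in $(1,5)$ and equals 1 on $[2,4]$.

If $\kappa$ and $\gamma_n$ are built by rescaling fixed profiles, (7) makes $f$ smooth.

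*Step 3. The optimal controls.* Put $P=(X,U)(-3)$ and $\tilde P=(\tilde X,\tilde U)(3)$. The running cost is $H(P)$ at time $-3$ and $H(\tilde P)$ at time $3$, and it is continuous near these times.

Suppose $J(\alpha)\le0$. Then the peak is at most 0, so $P$ and $\tilde P$ lie in $\{0\}\cup\bigcup\Omega_n$. Assume that $P\in\Omega_n$ and $\tilde P\in\Omega_j$. Then $|y(6)|^2\le-H(P)<\delta_n^2$. The block has therefore attained, at level 0, the triple

$$\big(X(-3)-X(6),\ \tilde X(3),\ Y(6)\big),$$

contrary to $(E_2)$. Hence $P=0$ or $\tilde P=0$. It follows that the peak is $0$, that $y(6)=0$, and that $J(\alpha)=0$.

The value 0 is attained. Keep $P=\tilde P=0$, attain $(0,0,0)$ in the block, and take $\lambda=1$. Use $\xi_n=0$ and $\eta_n=\frac12$ on the right, and make no displacement on the left or on $[5,6]$. Then $V_n=2^{-n}$, $\tilde V\equiv0$ and $f\le0$.

So every optimal control has $f\le0$ and $y(6)=0$, and at least one of $P,\tilde P$ vanishes.

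*Step 4. The lower track.* Consider an optimal control with $\tilde P=0$. Then $h(2^nV_n)\le0$ for all $n$. Also $V_n\ge0$, since $V$ decreases to $V(6)=0$. By (8), each right stage is either *lower*, with $2^nV_n\in[0,\frac14)$, or *upper*, with $2^nV_n\in(\frac78,\frac98)$.

If stage $n$ is lower, then $2^{n+1}V_{n+1}<\frac12$, so stage $n+1$ is lower. If $\xi_n>4/5$, then (6) gives

$$2^{n+1}V_{n+1}<2\big(\tfrac98-\tfrac78\cdot\tfrac45\big)<\tfrac78,$$

and again stage $n+1$ is lower. The mirror statements hold on the left when $P=0$.

Suppose that $P\in\Omega_n$. Then $\tilde P=0$, and $U(6)=0$ gives $\sum\xi_jw_j=U(-3)\in O_n$. By (5), all right stages after stage $n$ are lower. The case $\tilde P\ne0$ is symmetric.

Suppose that $P=\tilde P=0$. Then $2V(1)=\lambda$ and $2\tilde V(-1)=1-\lambda$. One of these numbers is at most $\frac12$, so all stages on the corresponding side are lower.

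Both end states are 0 and $(E_1)$ is symmetric. It is therefore enough to treat the case in which $\tilde P=0$ and all sufficiently late right stages are lower.

*Step 5. The improvement.* Choose $n$ such that the right stages $n$ and $n+1$ are lower, and let $t$ be the end of stage $n$. By (8), the peak of $\alpha$ on $[-6,t]$ is at least $-\epsilon_n$. Since $\tilde P=0$ and $y(6)=0$, all coordinates of $y(t)$ vanish except possibly

$$U(t)=\sum_{j>n}\xi_jw_j,\qquad V(t)\in[0,\tfrac18\,2^{-n}).$$

Define a competitor as follows.

- On $[-6,-5]$, move $(X,U)$ to $(\zeta_n,w_n+U(t))\in\{\zeta_n\}\times W_n$.
- Make no displacement in the left stages.
- In the block, attain $(\zeta_n,0,0)$ at level $-3$. Then take $\lambda=1$.
- In each right stage before stage $n$, use the parameters $(0,\frac12)$ in (6).
- In stage $n$, give the first parameter the value 1. This brings $(U,V)$ to $(U(t),\frac18 2^{-n})$. Use the second move to lower $V$ to $V(t)$.

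The competitor reaches $y(t)$. On $[-4,-2]$ its running cost is at most $H(\zeta_n,w_n+U(t))\le-2\epsilon_n$. On the rest of $[-6,2]$ it is at most $-3$. In each right stage $j\le n$ the competitor has $2^jV_j=1$, so its running cost there is at most $-2\epsilon_j\le-2\epsilon_n$.

Its peak on $[-6,t]$ is thus at most $-2\epsilon_n<-\epsilon_n$, and $\alpha$ is not absolutely minimizing. □

# 5 Nonlinear systems

## 5.1 Existence

Suppose that $g_x$ exists and is continuous. A trajectory is *extremal on $I$* if, for one of its controls $\alpha$, there is a nonzero solution of $p'=-g_x(s,y,\alpha)^{\top}p$ such that $\alpha(s)$ maximizes $p(s)\cdot g(s,y(s),\cdot)$ over $A$ a.e. on $I$. We say that *extremals do not branch* if two extremals on an interval are equal whenever they agree on a subinterval.

**Theorem 5.1** *There is an absolutely minimizing optimal control in each of the following cases.*

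(a) *$m=1$.*

(b) *$f$ is independent of the control, $g_x$ is continuous, and extremals do not branch.*

**Remark 5.1** Extremals do not branch if $g$ is smooth, $G$ has rank $m$ everywhere, and $A$ is the unit ball. In that case $\alpha=G^\top p/|G^\top p|$, the velocity determines $p$ up to a positive factor, and $(y,p)$ solves a smooth differential equation.

**Proof of (a).** We use scalar comparison. If a solution and a subsolution of a Lipschitz equation start at the same point, the solution stays above. If they also end at the same point, they coincide. The analogous statements hold for supersolutions.

Let $z$ improve $y$ on $I=[s_0,s_1]$. Then $z\ne y$ on $I$. Choose controls $\beta^+$ and $\beta^-$ which maximize and minimize $g(s,z(s),\cdot)$. If $z'=g(s,z,\beta^+)$ a.e., then $z$ is a solution and $y$ a subsolution of $x'=\max_ag(s,x,a)$. This would give $y=z$. Hence $g(s,z,\beta^+)>z'$ on a set of positive measure. Similarly, $g(s,z,\beta^-)<z'$ on a set of positive measure.

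For small $\lambda>0$, the controls $(1-\lambda)\alpha_z+\lambda\beta^\pm$ therefore steer $z(s_0)$ to points strictly above and strictly below $z(s_1)$. By the intermediate value theorem, their convex combinations join every pair of states close enough to the ends of $z$. These combinations are within $\lambda\operatorname{diam}A$ of $\alpha_z$ in $L^\infty$, so their peaks are close to $F(z,I)$. Thus $I$ is stable, and Lemma 3.1 applies. □

**Proof of (b).** Restrictions of extremals are extremal. So are uniform limits, as one sees by normalizing the adjoint arcs and taking weak limits of the controls.

Let $z$ be a trajectory on $I$ which is not extremal. The derivatives of its final state in the directions $\gamma-\alpha_z$, where $\gamma$ ranges over the controls, form a convex set. This set has 0 in its interior, since a supporting vector at 0 would give an adjoint arc. Choose $\gamma^0,\dots,\gamma^m$ whose derivatives span a simplex around 0. For small $\lambda>0$, consider the final state produced by $\alpha_z+\lambda\sum\mu_i(\gamma^i-\alpha_z)$, with $\mu$ in the unit simplex. This map has nonzero degree at the final state of $z$, and the degree persists under small changes of the end states. Hence, for every $\varepsilon>0$,

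$$\text{all pairs of states close enough to the ends of }z\text{ are joined by trajectories within }\varepsilon\text{ of }z. \tag{9}$$

Let $Z_0$ be the set of $y\in\mathcal Y^*$ such that every improvement of $y$, on any $I$, is extremal on $I$. By (9), a nonextremal improvement makes its interval stable, so $Z_0\neq\emptyset$ by Lemma 3.1. By (9) and the closedness of the set of extremals, having a nonextremal improvement is an open condition. Hence $Z_0$ is compact.

The set $Z_0$ is also invariant. Let $y_1$ be a replacement of $y\in Z_0$ on $I_1$, and $y_2$ a replacement of $y_1$ on $I_2$. Then $y_2$ improves $y$ on $I_2$ if the two intervals are disjoint, and on $I_1\cup I_2$ otherwise. In both cases $y_2$ is extremal on $I_2$.

As in the construction of minimal sets in topological dynamics, Zorn's lemma gives a minimal nonempty compact invariant set $Z\subset Z_0$. We claim that, for every $K$, the closed set

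$$Z_K=\{y\in Z:y\text{ is extremal on }K\}$$

is invariant. Let $z$ be a replacement of $y\in Z_K$ on $I$. Since $f(s,z(s))$ is continuous, $z$ also improves $y$ on an interval $I'$ which is a neighbourhood of $I$ in $[0,T]$. So $z$ is extremal on $I'$. If $K\subset I$, or if $K\cap I$ has empty interior, then $z\in Z_K$. Otherwise $y$ and $z$ are extremal on $K\cap I'$ and agree on a subinterval of it. They then agree on $K\cap I'$, and hence on $K$. This proves the claim.

Suppose now that some $y\in Z$ has a replacement $z$ on $I$. Optimality gives $I\ne[0,T]$. As above, $z$ is extremal on a strictly larger interval $K$. By minimality $Z_K=Z$, so $y$ is extremal on $K$ too. Since $y=z$ on $K\setminus I$, we get $y=z$, a contradiction. □

## 5.2 Nonexistence

**Theorem 5.2** *In each of the following classes there is a problem satisfying $(H_1)$–$(H_4)$ in which no optimal control is absolutely minimizing.*

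(a) *$m=2$, $A=[-1,1]$, $y_1'=a$, $y_2'=\psi(s,y_1)$, $f=f(s,y_1)$ and $\Psi=y_2^2$, with $\psi$ and $f$ of class $C^\infty$.*

(b) *$m=3$, $A$ is a simplex, and $g,f,\Psi$ are polynomials, with $f$ affine in the control.*

**Proof of (a).** Let $h$ satisfy (8). Let $\chi\in C_c^\infty(\frac34,\frac54)$ be nonnegative and equal to 1 on $[\frac78,\frac98]$. With $\epsilon_n=4^{-n^2}$, put

$$h_0(x)=\sum_{n\ge1}\epsilon_n(\chi h)(2^nx),\qquad\psi_0(x)=\sum_{n\ge1}\epsilon_n\chi(2^nx),$$

$$h_n(x)=\epsilon_nh(2^nx),\qquad\psi_n(x)=-\epsilon_n\chi(2^nx)\qquad(n\ge1).$$

Take $x_0=0$, $T=20$ and $t_n=20(1-2^{-n})$. For $n\ge0$, stage $n$ is $[t_n,t_{n+1}]$, with local time $\tau=2^n(s-t_n)\in[0,10]$. Its *gate* is the part where $2\le\tau\le3$. In stage $n$ define

$$\psi=2^n\mu(\tau)\psi_n(y_1),\qquad f=-3\kappa(s)+\gamma(\tau)\big(h_n(y_1)+3\epsilon_n\big).$$

Here $\mu\in C_c^\infty(2,3)$ has integral 1, and $\gamma\in C_c^\infty(1,4)$ takes values in $[0,1]$ and equals 1 on $[2,3]$. The function $\kappa$ equals 1 in stage 0. In stage $n\ge1$ it decreases from $\epsilon_{n-1}$ to $\epsilon_n$ along a fixed smooth profile while $\tau\le1$, and is then constant. Both $\psi$ and $f$ extend smoothly by 0 at $s=T$.

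Every peak is at least 0, and $y\equiv0$ has cost 0. An optimal trajectory therefore has $f\le0$ and $y_2(T)=0$. In particular, $h_n(y_1)\le0$ during gate $n$.

During gate 0, the continuous function $\psi_0(y_1)$ takes values in $\{0,\epsilon_1,\epsilon_2,\dots\}$, so it is constant. This gate adds either 0 or some $\epsilon_j$ to $y_2$. During gate $n\ge1$, the quantity $2^ny_1$ stays in $(-\frac14,\frac14)$ or in $(\frac78,\frac98)$. This gate adds 0 or $-\epsilon_n$, respectively. Since $\epsilon_j>\sum_{n>j}\epsilon_n$ and $y_2(T)=0$, the second alternative occurs at most once.

For large $n$ we thus have $y_2(t_{n+1})=0$, and the peak on $[0,t_{n+1}]$ is at least $-\epsilon_n$. The speed bound and gate $n+1$ give $|y_1(t_{n+1})|<2^{1-n}$.

Construct a competitor which has $z_1=2^{-n}$ for $1\le\tau\le4$ in stages 0 and $n$, and $z_1=0$ throughout the stages between them. In the remaining time $6\cdot2^{-n}$ of stage $n$, move it to $y_1(t_{n+1})$. All this is possible with $|z_1'|\le1$. The coordinate $z_2$ gains $\epsilon_n$ in gate 0 and loses it in gate $n$, so $z(t_{n+1})=y(t_{n+1})$. The peak of $z$ on $[0,t_{n+1}]$ is at most $-2\epsilon_n$. □

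**Proof of (b).** Take $T=1$, $x_0=0$ and $A=\{a\in\mathbb R_+^4:\sum a_i=1\}$. Put

$$y_1'=a_1-a_3,\qquad y_2'=a_3-a_4,\qquad y_3'=a_1(s-y_1)+a_2y_2^2+a_4y_1^2,$$

$$f=3a_4y_2^2-(1+a_4)(1-s)^2,\qquad\Psi=|y|^2.$$

Every peak is at least 0, and the control $a_2\equiv1$ has cost 0. An optimal control therefore has $f\le0$ and $y(1)=0$. Since $y_1\le s$, each term of $y_3'$ is nonnegative, and so each vanishes a.e.

The function $s-y_1$ is nondecreasing. Hence there is $b_0\ge0$ such that $a_1=1$ before $b_0$ and $a_1=0$ afterwards. Then $y_1$ decreases, and first vanishes at a time $b_1\ge b_0$. Before $b_1$ we have $a_4=0$, so $y_2(b_1)=b_0$. After $b_1$ we have $a_1=a_3=0$, and $a_4=1$ as long as $y_2>0$. From the time $b_2=b_1+b_0\le1$ onwards, $y=0$ and $a_2=1$.

If $b_2=1$, then $b_0>0$ and $f=(1-s)^2>0$ on $(b_1,1)$, which is excluded. So we may choose $t\in(b_2,1)$. With $\tau=1-t$, the peak on $[0,t]$ is at least $-\tau^2$, and $y(t)=0$.

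Let $0<\delta<\min\{\tau,t/3\}$. Use the four vertices of $A$ in order, for times $\delta$, $t-3\delta$, $\delta$ and $\delta$. This control also reaches 0 at time $t$. Before the last piece, $f\le-(\tau+\delta)^2$. On the last piece,

$$f=3y_2^2-2(\tau+y_2)^2\le-2\tau^2,$$

because $0\le y_2\le\delta<\tau$. Its peak on $[0,t]$ is therefore smaller than $-\tau^2$. □

**Remark 5.2** In (a), $\psi$ may be multiplied by any positive constant. For $\psi=0$, Theorem 4.1 gives existence. Thus an arbitrarily small smooth nonlinear perturbation of a linear system with a scalar control can destroy existence.

# Conclusions

The auxiliary variable of [2] restores dynamic programming for the optimal cost. For the optimal controls, the principle of optimality can always be met up to an arbitrarily small error, but not always exactly. For time-varying linear systems with running costs independent of the control, it can be met for all data precisely when the control set has property (P). For costs depending on the control, only a one-point control set gives such a guarantee, although an inactive constraint suffices. For nonlinear systems, state dimension one guarantees existence and dimension two does not.

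Our linear counterexamples have nonanalytic coefficients and costs that are not convex in the state. We have not decided whether such examples exist with analytic data or with jointly convex costs.

# References

[1] Abugirda H. and N. Katzourakis, *Existence of 1D vectorial absolute minimisers in $L^\infty$ under minimal assumptions*, Proc. Amer. Math. Soc., **145**, 2567-2575 (2017).

[2] Aragone L.S., S.C. Di Marco and R.L.V. González, *Solution of a minimax problem with additive final cost*, Rapport de Recherche N°3394, INRIA (1998).

[3] Aronsson G., *Minimization problems for the functional $\sup_xF(x,f(x),f'(x))$*, Ark. Mat., **6**, 33-53 (1965); part II, **6**, 409-431 (1966).

[4] Aronsson G. and E.N. Barron, *$L^\infty$ variational problems with running costs and constraints*, Appl. Math. Optim., **65**, 53-90 (2012).

[5] Balashov M.V., *On the P-property of compact convex sets*, Math. Notes, **71**, 295-304 (2002).

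[6] Barron E.N. and H. Ishii, *The Bellman equation for minimizing the maximum cost*, Nonlinear Anal., **13**, 1067-1090 (1989).

[7] Barron E.N., R.R. Jensen and C.Y. Wang, *The Euler equation and absolute minimizers of $L^\infty$ functionals*, Arch. Ration. Mech. Anal., **157**, 255-283 (2001).

[8] Bergstrom T.C., *Maximal elements of acyclic relations on compact sets*, J. Econom. Theory, **10**, 403-404 (1975).

[9] Champion T., L. De Pascale and F. Prinari, *$\Gamma$-convergence and absolute minimizers for supremal functionals*, ESAIM Control Optim. Calc. Var., **10**, 14-27 (2004).

[10] Hirsch D., W. Sharpless, D. Lee and S. Herbert, *Extending and unifying the fundamental tasks of Hamilton-Jacobi reachability analysis*, arXiv:2608.18060 (2026).

[11] Olech C., *Lexicographical order, range of integrals and "bang-bang" principle*, in Mathematical Theory of Control, 35-45, Academic Press, New York (1967).

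[12] Samet D., *Vector measures are open maps*, Math. Oper. Res., **9**, 471-474 (1984).

[13] Walker M., *On the existence of maximal elements*, J. Econom. Theory, **16**, 470-474 (1977).
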